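# Limits of wavelet roughness measures for discontinuous functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sums of level-wise wavelet energies have been proposed as a substitute for the modulus of continuity when penalizing discontinuous coefficient functions. The modulus recovers the sum of the squared jumps of a step function, wherever the jumps lie. We prove that no real compactly supported orthonormal wavelet does so, under any nonnegative weighting of the levels. The penalty on an isolated unit jump varies with its location by at least a factor $\Delta>1$ that depends only on the wavelet. For the extremal phase Daubechies wavelets with $M$ vanishing moments, the optimal $\Delta-1$ has exact order $(M\log M)^{-1/2}$. Other orthonormal wavelets, of support length at most $D$, reduce it to $\exp(-D^\gamma)$ for any fixed $\gamma<1$ and large $D$. Both compact support and orthogonality are needed for the lower bound: we construct a Schwartz orthonormal wavelet and a compactly supported biorthogonal wavelet with $\Delta=1$.

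**Key Words:** jump discontinuity, lower bound, modulus of continuity, roughness measure, wavelet basis.

## 1 Introduction

In the functional linear model $Y=\mu+\int_0^1X(s)\beta(s)\,ds+\varepsilon$, spiky data may call for a coefficient function with jumps. Luo and Qi (2021) observe that derivative penalties cannot rank step functions, whereas the modulus of continuity $\omega(\beta,t)=\sup_{|u|\le t}\|\beta(\cdot+u)-\beta\|_2$ can. Since the modulus is awkward to optimize, they penalize

$$\sum_{j=J_0}^{J_1}I(\beta,\alpha,j),\qquad I(\beta,\alpha,j)=2^{2\alpha j}\sum_k\langle\beta,\psi_{jk}\rangle^2,\tag{1.1}$$

where $\psi_{jk}(s)=2^{j/2}\psi(2^js-k)$ and $\psi$ is an extremal phase Daubechies wavelet. Their Proposition 2.1 bounds $I$ above by the modulus. For smooth $\beta$, it also identifies a limit of $I$ with a constant times the integral of a squared derivative.

The modulus has an exact limit for discontinuous functions too. If $\beta$ has compact support, bounded variation and jumps $d_i$, the classical formula of Wiener (1924) is

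$$\lim_{t\downarrow0}\omega(\beta,t)^2/t=\sum_i d_i^2.\tag{1.2}$$

We ask how nearly the limit formula of Luo and Qi extends to this case, allowing both the wavelet and the level weights to be chosen freely.

The shift sensitivity of wavelets is well known. Simoncelli et al. (1992) characterize subbands whose energy is translation invariant for every signal. Coifman and Donoho (1995) average over shifts, and Blu and Unser (1999) compute shift-averaged approximation errors. Strichartz (1991) bounds wavelet projections of measures up to constants, and Das and Esser (2026) relate wavelet coefficients to $p$-th variation. Bull (2013) studies the related periodic function $\sum_k\varphi(x-k)^2$ for particular scaling functions.

Our question differs in two respects. First, we require invariance only for one kind of singularity. Second, we allow the fluctuations at different levels to cancel. The examples in Section 4 show that each relaxation can overcome shift sensitivity, so the lower bound does not follow from aliasing alone. To our knowledge, the lower bound, its rate for Daubechies wavelets and the examples are new.

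Section 2 reduces the optimization over weights to one periodic function. Section 3 gives the lower bounds, Section 4 the constructions, and Section 5 a discussion. All proofs are in the appended supplementary material.

## 2 The penalty on an isolated singularity

Wavelets and coefficient functions are real, and $\beta$ is extended by zero to $\mathbb R$. Let $\psi$ be a compactly supported $L^2$ function or a Schwartz function whose moments of orders $0,\dots,M-1$ vanish. Fix an integer $0\le r<M$. The cases $r=0$ and $r=1$ describe jumps and corners, as in the square and triangle waves simulated by Luo and Qi. Put

$$\Psi_r(x)=\int_x^\infty\frac{(s-x)^r}{r!}\psi(s)\,ds,\qquad F_r(x)=\sum_k\Psi_r(x-k)^2.$$

The function $F_r$ is continuous and has period one.

By *weights* we mean a nonzero, finitely supported sequence $w_j\ge0$, $j\ge0$. Define

$$R_w(\beta)=\sum_jw_jI(\beta,r+\tfrac12,j),\qquad Q_w(x)=\sum_jw_jF_r(2^jx).$$

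Every measure (1.1), whatever its $\alpha$, has the form $R_w$. The next proposition shows that $Q_w(x)$ is the penalty on an isolated unit singularity at $x$. We therefore define the optimal *distortion*

$$\Delta_r(\psi)=\inf_w\frac{\max_xQ_w(x)}{\min_xQ_w(x)}\in[1,\infty].$$

Let $\overline F_r$ and $\underline F_r$ be the maximum and minimum of $\int F_r\,d\mu$ over probability measures invariant under $x\mapsto2x\pmod1$.

**Proposition 2.1.**

(a). Suppose that $\beta$ has compact support and that its distributional derivative of order $r+1$ is a finite measure $\nu$, with atoms $d_i$ at $x_i$. As $j\to\infty$,

$$I(\beta,r+\tfrac12,j)=\sum_id_i^2F_r(2^jx_i)+o(1).$$

The remainder is zero if $\psi$ has support length $D$ and $\nu$ consists of atoms at least $2^{-j}D$ apart.

(b). We have $\Delta_r(\psi)=\overline F_r/\underline F_r$. This value is approached by (1.1) with $\alpha=r+\frac12$ and $J_1-J_0\to\infty$.

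For example, take $r=0$ and weights supported on levels with $2^j\ge2D$. The pulse $\mathbf 1_{[x,x+1/2)}$ has penalty $2Q_w(x)$. If $1<\lambda^2<\Delta_0(\psi)$, some pulse of height $\lambda$ is rated smoother than some pulse of height one. Yet its modulus of continuity on the line is $\lambda$ times larger at every scale.

## 3 Lower bounds

### 3.1 Compactly supported orthonormal wavelets

Write $\hat f(\xi)=\int f(s)e^{-is\xi}ds$. We consider the usual construction from a real finite filter $m(\xi)=2^{-1/2}\sum_{k=0}^Dh_ke^{-ik\xi}$:

$$\begin{gathered}m(0)=1,\qquad |m(\xi)|^2+|m(\xi+\pi)|^2=1,\\ \hat\varphi(\xi)=\prod_{j\ge1}m(2^{-j}\xi),\qquad\hat\psi(2\xi)=e^{-i\xi}\,\overline{m(\xi+\pi)}\,\hat\varphi(\xi).\end{gathered}\tag{3.1}$$

We call $\psi$ a *compactly supported orthonormal wavelet* if it arises in this way and the integer translates of $\varphi$ are orthonormal.

**Theorem 3.1.** Let $\psi$ be a compactly supported orthonormal wavelet with $M$ vanishing moments.

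(a). For each $0\le r<M$, the function $F_r$ has different averages on two periodic orbits of the doubling map. Consequently $\Delta_r(\psi)>1$.

(b). No sequence of weights $w^{(n)}$ satisfies $\sum_jw_j^{(n)}I(\beta,\frac12,j)\to\sum_id_i^2$ for every step function $\beta$ supported in $[0,1]$.

(c). For each $D$ there is $\delta_D>0$ such that $\Delta_0(\psi)\ge1+\delta_D$ for all such wavelets of support length at most $D$.

The proof follows the scaling coefficients of a moving singularity, which trace a self-affine curve in the manner of Daubechies and Lagarias (1992). Polynomial identities on this curve survive when its contractions are inverted. Feng and Käenmäki (2018) use a related idea for self-affine sets in algebraic surfaces. Here, orthogonality and the absence of distortion would force one orbit to grow at two incompatible rates.

### 3.2 Asymptotic result

For the family used by Luo and Qi, we can determine the order of the distortion.

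**Theorem 3.2.** Let $\psi_M$ be the extremal phase Daubechies wavelet with $M$ vanishing moments. As $M\to\infty$,

$$\frac{7/6-o(1)}{\sqrt{M\log M}}\le\Delta_0(\psi_M)-1\le\frac{2\sqrt2+o(1)}{\sqrt{M\log M}}.$$

The leading asymptotics of the Daubechies phase are due to Kateb and Lemarié-Rieusset (1997); see also Shen and Strang (1998). Our logarithm comes from the curvature of that phase inside the transition band.

## 4 Wavelets with little or no distortion

The first two constructions remove one hypothesis of Theorem 3.1 each. The third keeps both and improves on the rate in Theorem 3.2 by more than any power of the support length.

**Theorem 4.1.**

(a). There is a real orthonormal Schwartz wavelet for which $F_0$ equals a constant $K>0$. For every compactly supported $\beta$ of bounded variation,
$$\lim_{j\to\infty}I(\beta,\tfrac12,j)=K\sum_id_i^2.$$

(b). Let $\kappa=(3-\sqrt{13})/4$ and
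$$\psi=\kappa\mathbf 1_{[-1,0)}+\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}-\kappa\mathbf 1_{[1,2)}.$$
Then $\{\psi_{jk}\}_{j,k\in\mathbb Z}$ is a Riesz basis of $L^2(\mathbb R)$ with a compactly supported dual wavelet, and $\Delta_0(\psi)=1$. For every $\beta$ as in (a),
$$\lim_{J\to\infty}\frac1J\sum_{j=0}^{J-1}I(\beta,\tfrac12,j)=2\kappa^2\sum_id_i^2.$$

(c). Fix $0<\gamma<1$ and $M\ge1$. For every sufficiently large $D$, there is a compactly supported orthonormal wavelet with support length at most $D$, at least $M$ vanishing moments, and
$$\Delta_0(\psi)\le\frac{\max F_0}{\min F_0}\le1+\exp(-D^\gamma).$$

## 5 Discussion

For isolated singularities, the family (1.1) already approaches the least distortion available from nonnegative level weights. Further improvement must come from the wavelet. Increasing the Daubechies order helps slowly, while designing the phase helps much faster. An exact analogue of (1.2) is incompatible with the combination of compact support and orthogonality.

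These results concern the roughness measure itself and do not change the regression rates of Luo and Qi. We have not determined the order of the best constant in Theorem 3.1(c). We know only that it is positive and eventually below $\exp(-D^\gamma)$ for every $\gamma<1$.

# Supplementary material

## S.1 Proof of Proposition 2.1 and two lemmas

**Proof of Proposition 2.1.** Since $\beta(s)=\int(s-x)_+^r\,d\nu(x)/r!$,

$$I(\beta,r+\tfrac12,j)=\iint\sum_k\Psi_r(2^jx-k)\Psi_r(2^jy-k)\,d\nu(x)\,d\nu(y).$$

The vanishing moments make $\Psi_r$ compactly supported or Schwartz. The kernel is therefore bounded and tends to zero off the diagonal. Dominated convergence gives (a). In the separated case, the off-diagonal terms vanish exactly.

For an invariant $\mu$, we have $\int Q_w\,d\mu=(\sum_jw_j)\int F_r\,d\mu$. Hence $\Delta_r\ge\overline F_r/\underline F_r$.

Conversely, give weight $1/J$ to each of $J$ consecutive levels. The maximum of $Q_w$ is the integral of $F_r$ against the empirical measure of an orbit segment of length $J$. Every weak limit of these measures as $J\to\infty$ is invariant. Thus $\max Q_w\to\overline F_r$, and likewise $\min Q_w\to\underline F_r$. ∎

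We use the following standard facts about any finite filter satisfying (3.1), whether or not the translates of $\varphi$ are orthonormal (Daubechies, 1992, Chapters 5 and 6). We have $\|\varphi\|_2,\|\psi\|_2\le1$, $\operatorname{supp}\varphi\subset[0,D]$ and $\sum_k\varphi(s-k)=1$ almost everywhere. The even shifts of $h$ and of the high-pass filter $g_k=(-1)^kh_{1-k}$ form an orthonormal basis of $\ell^2(\mathbb Z)$.

The next two lemmas apply to all these filters. For $r=0$, they also apply to smooth filters satisfying (3.1) with Schwartz $\varphi$ and $\psi$.

Let $f_x^+$ and $f_x^-$ be the restrictions of $(s-x)^r/r!$ to $s>x$ and $s<x$. Set

$$E_r(x)=\sum_k\langle f_x^+,\varphi_{0k}\rangle\langle f_x^-,\varphi_{0k}\rangle.$$

**Lemma S.1.** We have

$$F_r(x)=E_r(x)-2^{-2r-1}E_r(2x).\tag{S.1}$$

The Fourier coefficients $e_n=\int_0^1E_0(x)e^{-2\pi inx}dx$ are

$$e_0=\frac1\pi\int\frac{|\hat\psi(\xi)|^2}{\xi^2}d\xi,\qquad e_n=\frac1{2\pi^2n}\int\frac{\hat\varphi(\xi)\hat\varphi(2\pi n-\xi)}{\xi}d\xi\quad(n\ne0).\tag{S.2}$$

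*Proof.* The map from the coefficients against $\varphi_{1k}$ to those against $\varphi_{0k}$ and $\psi_{0k}$ preserves inner products. Apply this to truncations of $f_x^+$ and $f_x^-$, and remove the truncation by dominated convergence. The result is

$$2^{-2r-1}E_r(2x)=E_r(x)+\sum_k\langle f_x^+,\psi_{0k}\rangle\langle f_x^-,\psi_{0k}\rangle.$$

The last sum is $-F_r(x)$ because $\psi$ annihilates polynomials of degree $r$. This proves (S.1), and integrating it gives $e_0=2\|\Psi_0\|_2^2$.

With $\Phi(x)=\int_{-\infty}^x\varphi$, the function $E_0$ is the periodization of $\Phi(1-\Phi)$. The derivative of this product is $\varphi(1-2\Phi)$, and $1-2\Phi$ has Fourier transform $2i\hat\varphi(\xi)\,\mathrm{p.v.}(1/\xi)$. Evaluating the transform of the derivative at $2\pi n$ gives (S.2). No principal value is needed, since $\hat\varphi(2\pi n)=0$. ∎

**Lemma S.2.** If two such filters satisfy $\|m-m_*\|_{C^1}\le\epsilon\le1$, their functions $F_0$ and $F_0^*$ satisfy $\|\sqrt{F_0}-\sqrt{F_0^*}\|_\infty\le C\sqrt\epsilon$, with $C$ absolute.

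*Proof.* Corresponding factors in the products for $\hat\psi$ and $\hat\psi_*$ have modulus at most one and agree at zero. Hence

$$|\hat\psi-\hat\psi_*|(\xi)\le\epsilon\sum_{j\ge1}\min(1,2^{-j}|\xi|)\le C\epsilon\log(1+|\xi|).$$

So $f=\Psi_0-\Psi_0^*$ has $\|f\|_2\le C\epsilon$ and $\|f'\|_2\le2$. Now use $\sum_kf(x-k)^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2$ and the triangle inequality in $\ell^2$. ∎

## S.2 Proof of Theorem 3.1

We prove (a) for every finite filter satisfying (3.1). Shifting the filter does not change $F_r$, so we may assume $h_0h_D\ne0$.

**Step 1: the curve.** For $0\le x\le1$, put $c_k(x)=\langle f_x^+,\varphi_{0k}\rangle$. Write $\langle f_x^++f_x^-,\varphi_{0k}\rangle=p(k-x)$, where $p$ is a polynomial of degree $r$. Then $c_k(x)=0$ for $k\le-D$, and $c_k(x)=p(k-x)$ for $k\ge1$.

Let $\mathcal K=\{1-D,\dots,0\}$, $c(x)=(c_k(x))_{k\in\mathcal K}$ and $\Gamma=\{(c(x),x):0\le x\le1\}$. On $\Gamma$, the function $E_r$ agrees with the polynomial

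$$\mathcal E(c,x)=\sum_{k\in\mathcal K}c_k\{p(k-x)-c_k\}.$$

The function $\chi=\sum_{k\le0}\varphi_{0k}$ equals one on $(-\infty,1]$ and vanishes beyond $D$. Thus, on $\Gamma$,

$$\sum_{k\in\mathcal K}c_k=\frac{(1-x)^{r+1}}{(r+1)!}+\int_1^D\frac{(s-x)^r}{r!}\chi(s)\,ds.\tag{S.3}$$

The right side is a polynomial of exact degree $r+1$.

For $i=0,1$, the refinement equation gives $c_k((x+i)/2)=2^{-r-1/2}\sum_nh_{n+i-2k}c_n(x)$. Consequently $\Gamma$ is mapped into itself by

$$T_i(c,x)=\bigl(A_ic+u_i(x),\,(x+i)/2\bigr),\qquad A_i=2^{-r-1/2}(h_{n+i-2k})_{k,n\in\mathcal K},$$

where $u_i$ is a vector of polynomials of degree at most $r$. Orthonormality of the even shifts of $h$ gives $\|A_i\|\le2^{-r-1/2}<1$.

**Step 2: the maps are invertible.** Suppose $A_i^{\mathsf T}a=0$. The sequence $y_l=\sum_{k\in\mathcal K}a_kh_{l-2k}$ vanishes for $1-D+i\le l\le i$. Split it into $y^-$, supported on $l\le i-D$, and $y^+$, supported on $l\ge i+1$.

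No shift of $g$ meets both supports, and $y$ is orthogonal to all even shifts of $g$. Hence so are $y^-$ and $y^+$. Each is therefore a finite combination of the sequences $h_{\cdot-2k}$. Since $h_0h_D\ne0$, the combination for $y^-$ uses only $k\le-D$, and that for $y^+$ uses only $k\ge1$. Uniqueness of the expansion forces $a=0$.

**Step 3: continuation of identities.** Let $\mathcal P$ be the finite-dimensional space of polynomials

$$q(c)+\langle c,u(x)\rangle+v(x),$$

where $q$ is a quadratic form, $\deg u\le r$ and $\deg v\le2r+1$. It is stable under composition with $T_i$. Let $\mathcal I$ be the subspace vanishing on $\Gamma$, and let $Z\supset\Gamma$ be the common zero set of $\mathcal I$.

Composition with $T_i$ maps $\mathcal I$ injectively into itself, hence onto itself. So $Z$ is invariant under both $T_i$ and $T_i^{-1}$. Moreover, (S.3) holds throughout $Z$.

**Step 4: the contradiction.** Suppose that $F_r$ has the same average on all periodic orbits. By (S.1), so does $E_r$, which is Hölder continuous because $\varphi\in L^2$.

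The theorem of Livšic (1972), in its standard form for the doubling map, says that a Hölder periodic function with zero average on every periodic orbit equals $G(2x)-G(x)$ for a continuous periodic $G$. Apply it to $E_r-E_r(0)$. Telescoping gives

$$\sum_{n\ge0}\{E_r(2^{-n}x)-E_r(0)\}=G(2x)-G(0).\tag{S.4}$$

Every forward orbit of $T_0$ converges geometrically to the fixed point $z_0=(c(0),0)$. Hence

$$\mathcal R(z)=\sum_{n\ge0}\{\mathcal E(T_0^nz)-\mathcal E(z_0)\}$$

defines an element of $\mathcal P$. Its quadratic part is $-\sum_{n\ge0}|A_0^nc|^2\le-|c|^2$. On $\Gamma$ it equals (S.4), which has period $1/2$. Therefore $\mathcal R\circ T_0-\mathcal R\circ T_1\in\mathcal I$.

It follows that $S=T_1T_0^{-1}$ maps $Z$ into itself and preserves $\mathcal R$ there. Its orbit through $z_0$ has the form $S^nz_0=(c^{(n)},n/2)$. From $\mathcal R(S^nz_0)=0$ we obtain, for $n\ge1$,

$$|c^{(n)}|^2\le C\bigl(n^r|c^{(n)}|+n^{2r+1}\bigr).$$

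Thus $|c^{(n)}|=O(n^{r+1/2})$. But (S.3) makes $\sum_kc_k^{(n)}$ a polynomial in $n$ of exact degree $r+1$. This contradiction proves (a).

**Part (b).** Suppose that such weights exist. For fixed $j$, choose a smooth $f$ supported in $(0,1)$ with $I(f,\frac12,j)>0$. It is an $L^2$ limit of step functions whose sums of squared jumps tend to zero. For each of them, nonnegativity of the weights gives

$$\limsup_nw_j^{(n)}I(\beta,\tfrac12,j)\le\sum_id_i^2.$$

Hence $w_j^{(n)}\to0$ for every fixed $j$.

Proposition 2.1(a), applied to $\mathbf 1_{[x,x+1/2)}$, now gives $Q_{w^{(n)}}(x)\to1$ for $0\le x\le\frac12$. This extends to every $x$, since the terms with $j\ge1$ have period $1/2$. Average over the two orbits from (a). Then $\sum_jw_j^{(n)}$, multiplied by either of two different constants, tends to one. This is impossible.

**Part (c).** The filters $(h_0,\dots,h_D)$ satisfying (3.1) form a compact set. By Lemma S.2, both $\overline F_0-\underline F_0$ and $\max F_0$ are continuous on it. The former is positive everywhere by the proof of (a). Since $\Delta_0-1\ge(\overline F_0-\underline F_0)/\max F_0$, the claim follows. ∎

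## S.3 Proof of Theorem 3.2

In this section, $\delta$ denotes a bound of the form $Ce^{-cM}$, with positive absolute constants that may change. The Daubechies filter satisfies (Daubechies, 1992)

$$P(\xi):=|m(\xi)|^2=c_M\int_\xi^\pi\sin^{2M-1}y\,dy,\qquad0\le\xi\le\pi,$$

where $P(0)=1$ and $c_M\asymp\sqrt M$.

**Step 1: reduction to one harmonic.** For $|\xi|\le\pi/3$ we have $1-P(\xi)\le\delta\xi^2$. The product formula and orthonormality give

$$\sum_{n\ne0}|\hat\varphi(\xi+2\pi n)|^2=1-|\hat\varphi(\xi)|^2\le\delta\xi^2,\qquad|\xi|\le2\pi/3.\tag{S.5}$$

Thus $\int_{|\xi|\le4\pi/3}|\hat\varphi|^2\ge(1-\delta)\int_{|\xi|\le4\pi/3}P(\xi/2)\,d\xi\ge2\pi-\delta$, and so

$$\int_{|\xi|>4\pi/3}|\hat\varphi|^2\le\delta.\tag{S.6}$$

Consider (S.2) for $n\ge1$. By Cauchy–Schwarz, each of the following regions contributes at most $\delta$ in absolute value, summed over $n$:

- The region $|\xi|\le2\pi/3$, by (S.5).
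- The region $|\xi|\ge4\pi/3$, by (S.6) and $\sum_n|\hat\varphi(2\pi n-\xi)|^2=1$.
- The remaining pairs $(n,\xi)$ with $2\pi n-\xi\ge8\pi/3$, by (S.6).

Only $n=1$, $|\xi-\pi|\le\pi/3$ is left. Symmetrizing that integral gives, uniformly in $x$,

$$E_0(x)=e_0+2\operatorname{Re}(\mathcal Ae^{2\pi ix})+O(\delta),\qquad\mathcal A=\frac1{2\pi}\int_{-\pi/3}^{\pi/3}\frac{\hat\varphi(\pi+t)\hat\varphi(\pi-t)}{\pi^2-t^2}dt.\tag{S.7}$$

The formula for $P$ and (S.5) also show that $|\hat\psi|^2\to\mathbf 1_{\{\pi<|\xi|<2\pi\}}$ almost everywhere, with $|\hat\psi|^2\le\min(1,C\xi^2)$. Hence $e_0\to\pi^{-2}$.

**Step 2: the phase.** Reflection of $\psi$ does not change $\Delta_0$, so take the spectral factor $\sum_kh_kz^k$ with no zeros in the open unit disc. On $(-\pi,\pi)$ we then have $m=\exp(L-i\widetilde L)$, where $L=\frac12\log P$ and the tilde denotes the periodic conjugate function.

Write $L=M\ell+\varrho$, where $\ell(\xi)=\log|\sin\xi|$ for $\pi/2\le|\xi|<\pi$ and $\ell=0$ for $|\xi|\le\pi/2$. We claim that $\varrho$ is absolutely continuous on the circle and

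$$\|\widetilde\varrho'\|_2^2=\|\varrho'\|_2^2\le C\sqrt M.\tag{S.8}$$

On $[0,\pi/2+M^{-1/2}]$, the function $P$ is bounded below for large $M$, so $|L'|\le C\sqrt M\sin^{2M-1}\xi$. There $M|\ell'|\le C\sqrt M$, and $\ell'$ is supported in an interval of length $M^{-1/2}$. Both squared integrals are $O(\sqrt M)$.

For $\pi/2\le\xi\le\pi$, a substitution gives

$$P(\xi)=c_M\sin^{2M}\xi\int_0^1\frac{y^{2M-1}}{\sqrt{1-y^2\sin^2\xi}}\,dy.\tag{S.9}$$

Logarithmic differentiation of the integral yields $|\varrho'|\le\frac12|\tan\xi|$. Its squared integral over $[\pi/2+M^{-1/2},\pi]$ is $O(\sqrt M)$. Since $\varrho$ is even, the claim follows.

The function $\ell(\pi/2+u)+u_+^2/2$ is $C^3$ for $|u|<\pi/2$. Also, $-u_+^2/2$ is the boundary real part of $u^2\log(-u)/(2\pi i)$, which is analytic in the upper half-plane. Therefore $\widetilde\ell(\pi/2+u)$ equals $-u^2\log|u|/(2\pi)$ plus a $C^2$ function on $|u|\le\pi/6$. On $[-\pi/3,\pi/3]$, the function $\widetilde\ell$ is smooth and odd.

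The numerator in (S.7) has phase $-\Theta(t)$, where

$$\Theta(t)=\sum_{j\ge1}\Bigl\{\widetilde L\Bigl(\frac{\pi+t}{2^j}\Bigr)+\widetilde L\Bigl(\frac{\pi-t}{2^j}\Bigr)\Bigr\}=-\frac M{4\pi}t^2\log|t|+Mk(t)+k_M(t).$$

Here $k$ is a fixed even $C^2$ function, and $k_M$ is the contribution of $\widetilde\varrho$. By (S.8) and summability of $2^{-j/2}$, we have $\|k_M'\|_2^2\le C\sqrt M$.

**Step 3: stationary phase.** Put $t=v/\sqrt M$ and $\Lambda=(\log M)/(8\pi)$. Define $b_M$ by

$$\frac{\sqrt{P(\pi/2+t/2)P(\pi/2-t/2)}}{\pi^2-t^2}\,e^{-i\Theta(t)}=b_M(v)e^{-i\Lambda v^2}.$$

By (S.5), this differs from the integrand in (S.7) by $O(\delta)$. Formula (S.9) gives $P(\pi/2+u)\le\frac12\cos^{2M}u$ for $0\le u\le\pi/2$. Together with Step 2, this yields

$$|b_M(0)|=\frac1{2\pi^2},\qquad|b_M(v)|\le Ce^{-v^2/8},\qquad|b_M'(v)|\le|b_M(v)|\{C(1+v^2)+f_M(v)\},$$

where $\|f_M\|_2\le C$. Extend $b_M$ linearly to zero over a unit interval at each end. This changes the integral by $O(\delta)$, and the extension satisfies $\|b_M'\|_2\le C$.

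The Fresnel transform and Cauchy–Schwarz give

$$\int e^{-i\Lambda v^2}b_M(v)\,dv=\sqrt{\frac\pi{i\Lambda}}\;\frac1{2\pi}\int e^{i\eta^2/(4\Lambda)}\hat b_M(\eta)\,d\eta=\sqrt{\frac\pi{i\Lambda}}\{b_M(0)+O(\Lambda^{-1/4})\}.$$

Thus $|\mathcal A|\sim\pi^{-2}(2M\log M)^{-1/2}$. For some real $\theta_M$,

$$E_0(x)/e_0=1+\epsilon_M\cos(2\pi x-\theta_M)+O(\delta),\qquad\epsilon_M\sim\sqrt{2/(M\log M)}.$$

**Step 4: invariant averages.** By (S.1) and Proposition 2.1(b), $\Delta_0-1=\epsilon_M(W_M+o(1))$, where $W_M\le2$ is the difference between the largest and smallest invariant averages of this cosine.

On the orbits of $0$, $1/7$ and $3/7$, the averages of $e^{2\pi ix}$ are $1$ and $(-1\pm i\sqrt7)/6$. The triangle with these vertices has minimum width $7/(6\sqrt2)$. Hence $W_M\ge7/(6\sqrt2)$, which completes the proof. ∎

## S.4 Proof of Theorem 4.1

**Part (a).** We choose the phase in Meyer's construction (Daubechies, 1992). For later use, fix $\sigma>1$ and take the cutoffs in the Gevrey class of order $\sigma$.

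Let $\rho$ be even, equal to one on $[0,2\pi/3]$, strictly decreasing on $[2\pi/3,4\pi/3]$, and zero thereafter. Require $\rho(\pi+t)^2+\rho(\pi-t)^2=1$ for $|t|\le\pi/3$. Let $u:[0,\pi/3]\to[0,1]$ be the distribution function with density proportional to $\rho(\pi+t)\rho(\pi-t)/(\pi^2-t^2)$.

Choose a real $\eta$, compactly supported in $(0,1)$, with $\eta(1-y)=-\eta(y)$ and $|\eta|=1$ on a set of measure greater than $1/2$. The integral $\int_0^1e^{i\lambda\eta(y)}dy$ is real. It equals one at $\lambda=0$ and is negative at $\lambda=\pi$. Fix a $\lambda$ at which it vanishes.

Set $\theta(\pi+t)=\frac\lambda2\eta(u(|t|))$ for $|t|\le\pi/3$, set $\theta=0$ elsewhere on $[0,\infty)$, and extend it oddly. Then $\hat\varphi_*=\rho e^{i\theta}$ defines a real Schwartz orthonormal scaling function. Its filter is $m_*(\xi)=\hat\varphi_*(2\xi)$ on $[-\pi,\pi]$.

In (S.2), disjointness of supports gives $e_n=0$ for $|n|\ge2$. The coefficient $e_1$ is the integral $\mathcal A$ in (S.7). Substituting $y=u(|t|)$ makes it a multiple of $\int_0^1e^{i\lambda\eta(y)}dy=0$. Hence $E_0$ and $F_0$ are constant, with $F_0=\|\Psi_0\|_2^2>0$. Proposition 2.1(a) gives the limit.

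**Part (b).** Here $F_0(1-x)=F_0(x)$. For $0\le x\le1/2$,

$$F_0(x)=\kappa^2x^2+(\kappa+x)^2+\kappa^2(1-x)^2=2\kappa^2+2\kappa(1-\kappa)(x-3x^2),$$

where we used $4\kappa^2-6\kappa-1=0$. Let $G$ be the periodic extension of $2\kappa(1-\kappa)x(1-x)$ from $[0,1]$. Then

$$F_0(x)=2\kappa^2+G(2x)-G(x).$$

Telescoping and Proposition 2.1 prove both the limit and $\Delta_0=1$.

For the basis property, we use the criterion of Cohen, Daubechies and Feauveau (1992). Two finite filters $m,m^\sharp$, equal to one at zero, generate dual wavelet Riesz bases under the following conditions:

- They satisfy $m(\xi)\overline{m^\sharp(\xi)}+m(\xi+\pi)\overline{m^\sharp(\xi+\pi)}=1$.
- Neither vanishes on $[-\pi/2,\pi/2]$.
- Both infinite products are $O(|\xi|^{-1/2-\epsilon})$ for some $\epsilon>0$.

Our wavelet comes from $m=(1+e^{-i\xi})/2$ and $m^\sharp=mq$, where $q(\xi)=1-4\kappa\cos\xi(1-\cos\xi)$. The first condition follows by substitution. The second holds because $q\ge1$ on that interval. The third follows from $\|q\|_\infty=1+|\kappa|<\sqrt2$, since the Haar product is $O(|\xi|^{-1})$.

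**Part (c).** We approximate the filter from (a), taking $\sigma<1/\gamma$. Approximation by finite orthogonal filters and polynomial unitary matrices was studied by Lawton (2004) and Oswald and Shingel (2009). We prove the estimate needed here, using a lifting factorization in the spirit of Daubechies and Sweldens (1998). Below, $\epsilon_N$ denotes a bound $C\exp(-cN^{1/\sigma})$, with changing positive constants independent of $N$.

Write $\sqrt2m_*(\xi)=a(z)+e^{-i\xi}b(z)$, where $z=e^{-2i\xi}$. Then $|a|^2+|b|^2=1$. The function $a=\{m_*(\xi)+m_*(\xi+\pi)\}/\sqrt2$ has no zeros. Indeed, the two summands have equal modulus only at $\xi=\pm\pi/2$ modulo $2\pi$, and there both equal $2^{-1/2}$. We may therefore factor

$$U_*:=\begin{pmatrix}a&-\bar b\\b&\bar a\end{pmatrix}=\begin{pmatrix}1&0\\(b-1)/a&1\end{pmatrix}\begin{pmatrix}a&-1\\1&0\end{pmatrix}\begin{pmatrix}1&(1-\bar b)/a\\0&1\end{pmatrix}.$$

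The three nonconstant entries on the right are Gevrey functions with real Fourier coefficients. Truncate their Fourier series at degree $N$. The product $H$ is a Laurent polynomial of degree $O(N)$ with real coefficients, $\det H=1$ and $\|H-U_*\|_\infty\le\epsilon_N$.

The matrix Fejér–Riesz theorem (Rosenblum, 1968) factors a positive definite matrix Laurent polynomial of degree $d$ on the circle uniquely as $B^*B$. Here $B$ is a polynomial of degree at most $d$, invertible on the closed disc, with $B(0)$ positive definite. Apply this to $H^*H$. Uniqueness makes the coefficients of $B$ real. Its determinant has modulus one on the circle and no zeros in the disc, so $\det B=1$.

In particular, $\operatorname{tr}B(0)\ge2$. With normalized measure on the circle,

$$\int\|B-I\|_{\mathrm F}^2=\int\operatorname{tr}(H^*H)-2\operatorname{tr}B(0)+2\le\epsilon_N.$$

As $B$ has degree $O(N)$, it follows that $\|B-I\|_\infty\le\epsilon_N$. Thus $U=HB^{-1}$ is a unitary Laurent polynomial of degree $O(N)$ within $\epsilon_N$ of $U_*$. Bernstein's inequality and the Gevrey decay give the same estimate for any fixed number of derivatives.

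It remains to restore the vanishing moments. For $\tau\in\mathbb R^M$, put

$$V_\tau(z)=\prod_{l=0}^{M-1}\begin{pmatrix}\cos\tau_l&-z^{-l}\sin\tau_l\\z^l\sin\tau_l&\cos\tau_l\end{pmatrix},\qquad m_\tau(\xi)=\frac1{\sqrt2}(1,e^{-i\xi})\,U(z)V_\tau(z)\binom10.$$

Each $m_\tau$ has real coefficients, has degree $O(N)$, and satisfies $|m_\tau(\xi)|^2+|m_\tau(\xi+\pi)|^2=1$. Let $\mathcal J_N(\tau)=(i^lm_\tau^{(l)}(\pi))_{0\le l<M}\in\mathbb R^M$, and define $\mathcal J_*$ in the same way from $U_*$. Then $\mathcal J_*(0)=0$ and $\|\mathcal J_N-\mathcal J_*\|_{C^1}\le\epsilon_N$.

For $U_*$, the first variation of the filter at $\tau=0$ is $\sum_l\tau_lz^l$ times a function of modulus one at $\pi$. A nonzero polynomial of degree below $M$ cannot vanish to order $M$ at $z=1$. Hence $\mathcal J_*'(0)$ is invertible. For large $N$, the inverse function theorem gives $|\tau|\le\epsilon_N$ with $\mathcal J_N(\tau)=0$.

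The resulting filter has a zero of order at least $M$ at $\pi$ and satisfies $\|m_\tau-m_*\|_{C^1}\le\epsilon_N$. For large $N$, it therefore equals one at zero and does not vanish on $[-\pi/2,\pi/2]$. This nonvanishing condition guarantees orthonormality (Daubechies, 1992, Section 6.3). Lemma S.2 now gives $\max F_0/\min F_0\le1+\epsilon_N$. Taking $N$ to be a sufficiently small fixed multiple of $D$ completes the proof, since $1/\sigma>\gamma$. ∎
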